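\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\rkp}{\operatorname{rank}_{+}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\adj}{\operatorname{adj}}

\title{Nonnegative Matrix Factorization Requires\\
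Algebraic Degree $r^{(1/3+o(1))r^2}$ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative matrix factorization (NMF) of a rational matrix may need
irrational entries if its inner dimension is to be minimal. We determine how
irrational these entries have to be. In the worst case over rational matrices
of nonnegative rank~$r$, the least degree of a number field that contains an
NMF of inner dimension~$r$ is $r^{(1/3+o(1))r^2}$. The upper bound holds for
matrices of every size, and the lower bound is attained by matrices of
ordinary rank $\lfloor r/3\rfloor$. The same construction shows that, for
sufficiently large matrices, the degree needed in a quantifier-free
description over~$\Q$ of the condition ``nonnegative rank at most~$r$'' is
$r^{\Theta(r^2)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

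A \emph{nonnegative matrix factorization} (NMF) of a real matrix~$M$ is an
identity $M=W\cdot H$ in which all entries of $W$ and~$H$ are nonnegative.
Its \emph{inner dimension} is the number of rows of~$H$, and the least
possible inner dimension is the \emph{nonnegative rank} of~$M$. This
quantity counts the hidden states of a mixture model and the inequalities in
a smallest extended formulation of a polytope; see,
e.g.,~\cite{AGKM,KRS,Moitra}.

Cohen and Rothblum~\cite{CR} asked in 1993 whether the nonnegative rank of a
rational matrix is always attained by rational factors. Chistikov, Kiefer,
Maru\v{s}i\'c, Shirmohammadi, and Worrell~\cite{CKMSW} showed that it is
not, as did Shitov~\cite{ShitovII} independently. An exact algorithm for NMF
must therefore be prepared to leave~$\Q$, which raises the following problem.
\begin{quote}
\textsc{Problem.} Find the least number $D(r)$ such that every rational
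matrix of nonnegative rank~$r$ has an NMF of inner dimension~$r$ over a real
number field of degree at most $D(r)$.
\end{quote}
For linear programming the corresponding degree is~$1$. For semidefinite
programming with generic data it is the algebraic degree studied by Nie,
Ranestad, and Sturmfels~\cite{NRS}. In this paper we prove that
\[
D(r)=r^{(1/3+o(1))\,r^2}.
\]

\subsection*{Discussion}

Kubjas, Robeva, and Sturmfels~\cite{KRS} proved that $D(r)=1$ for $r\le3$,
and the example of~\cite{CKMSW} gives $D(5)\ge2$. The closest later work is
Shitov's universality theorem~\cite{ShitovU}, which shows that any given real
algebraic number can be forced to lie in the field of a minimal
factorization; see also Dobbins, Holmsen, and Miltzow~\cite{DHM}. Shitov's
construction adds to the inner dimension for every variable and every
arithmetic operation that it encodes. Applied to square roots of distinct
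primes, it yields $D(r)\ge2^{\Omega(r)}$. In the other direction,
Moitra~\cite{Moitra}, improving on Arora et al.~\cite{AGKM}, expressed the
existence of an NMF by polynomial conditions of degree at most $2r^2$ in
$2r^2$ variables. Standard estimates then yield $D(r)\le r^{O(r^2)}$. These
two consequences are the best earlier bounds that we know.

The constant $1/3$ has a geometric explanation. An NMF $M=W\cdot H$
determines two nested subspaces of~$\R^r$: the column space of~$H$, and its
intersection with the kernel of~$W$. They cut $\R^r$ into three layers, of
dimensions $a$, $d$, and~$c$, where $d$ is the rank of~$M$. Such pairs of
subspaces depend on $ad+ac+cd\le r^2/3$ parameters. For the upper bound we
show that each of these parameters contributes a factor $O(r)$ to the degree,
while each remaining parameter contributes only a constant factor.

For the lower bound we have to use almost all of these parameters, and obtain
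a factor $r^{1-o(1)}$ from each. A reduction that loses a constant factor in
the inner dimension would not suffice. We proceed in three steps.

First, we show that NMF simulates factorizations with prescribed blocks of
zeros and \emph{no} sign constraints, at the price of a factor $1+o(1)$ in
the inner dimension when the blocks are large. As in~\cite{ShitovU}, we
attach submatrices that use up a known number of rank-one terms. Ours are
tensor powers with a large fooling set and small rank, a device of
Dietzfelbinger, Hromkovi\v{c}, and Schnitger~\cite{DHS}. The additional
property we need is that \emph{both} of their nonnegative factors have small
rank, which leaves almost all of the inner dimension free.

Second, we store three unknown $n\times n$ matrices in a factorization of
inner dimension $(3+o(1))n$. Each can be subjected to tests of the form
``this vector lies in the column space of that submatrix'', similar to those
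made by the span programs of Karchmer and Wigderson~\cite{KW}.

Third, we design tests whose solutions have large degree. We scale the
unknown matrix by powers of~$\eps$ with quadratic exponents, in the manner of
Strassen's degeneration of matrix multiplication~\cite{Strassen}. As
$\eps\to0$, our equations come to say that the $\lambda$ unknowns along a
diagonal are a permutation of $\lambda$ given numbers, so each diagonal
contributes $\lambda!$ solutions. Hilbert's irreducibility theorem turns the
number of solutions into a lower bound on the degree of every solution.

Our results also bear on two questions about descriptions of the nonnegative
rank. Kubjas et al.~\cite{KRS} gave an explicit quantifier-free description
of the matrices of nonnegative rank at most~$3$. We show that for general~$r$
and large matrices, such a description with rational coefficients needs
degree $r^{\Theta(r^2)}$ (Corollary~\ref{cor:formula}). Moitra~\cite{Moitra}
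asked how many variables an existential description needs. We show that his
$O(r^2)$ is optimal among descriptions of degree polynomial in~$r$ whose
solutions yield the factors by rational operations
(Remark~\ref{rem:variables}). Neither statement relies on a
complexity-theoretic hypothesis.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\F$ denotes a subfield of~$\R$. We write $\one$ for an all-ones
column vector, $\e_i$ for a unit vector, and $\Id$ for an identity matrix.
The submatrix of~$X$ with rows~$I$ and columns~$J$ is $X_{I,J}$, and $y_I$ is
the restriction of a vector~$y$ to~$I$. A vector is \emph{supported on}~$J$
if it vanishes outside~$J$.

\subsection{Nonnegative Rank and Degree}

Let $M$ be a nonzero nonnegative rational matrix. We write $\rkp(M,\F)$ for
the least inner dimension of an NMF of~$M$ with entries in~$\F$. Equivalently,
it is the least number of nonnegative rank-one \emph{terms} over~$\F$ that
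add up to~$M$. We put $\rkp(M)=\rkp(M,\R)$ and define the \emph{degree}
of~$M$ by
\[
\deg(M)=\min\{\,[\F:\Q] : \rkp(M,\F)=\rkp(M)\,\}.
\]
Thus $D(r)$ is the supremum of $\deg(M)$ over all such $M$ with $\rkp(M)=r$.
A term of a block-diagonal matrix cannot meet two diagonal blocks, so
$\rkp(\cdot,\F)$ is additive under direct sums.

\subsection{Algebraic Points}

We need one lemma that produces points of small degree and one that forces
large degree. The first is a weighted form of the critical point method
(see~\cite{BPR}). Given positive integers $k_1,\dots,k_v$, let the
\emph{weight} of a monomial $x_1^{j_1}\cdots x_v^{j_v}$ be $\sum_i j_i/k_i$.
Call a polynomial with rational coefficients \emph{light} if all its
monomials have weight at most~$1$.

\begin{lemma}\label{lem:small}
Let $T\subseteq\R^v$ be a nonempty set, membership in which is determined by
the signs of finitely many light polynomials. Then $T$ contains a point~$x$
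with $[\Q(x):\Q]\le\prod_i 3k_i$.
\end{lemma}

\begin{proof}
We may assume that $T$ is compact. Indeed, take the sign condition of one
point of~$T$, replace each strict inequality $\pm P>0$ by $\pm P\ge\eta$ for
a small rational $\eta>0$, and intersect with a large rational box.

Choose a point of~$T$ at which the set of defining polynomials that vanish is
maximal. Let $g$ be the sum of their squares, and $V$ the real zero set
of~$g$. By maximality, the other defining polynomials have no zero on
$T\cap V$. So the compact set $T\cap V$ is open in~$V$, and it has a compact
neighbourhood $K\subseteq\R^v$ with $K\cap V=T\cap V$. Put
\[
g_\eps=g+\eps\sum_i x_i^{3k_i}.
\]
Since $g$ is positive on the boundary of~$K$, for small $\eps>0$ the minimum
of $g_\eps$ on~$K$ is attained at an interior point, which is critical. As
$\eps\to0$ these points accumulate at some $x^*\in T\cap V$.

For any complex $\eps\ne0$, the equation $\partial g_\eps/\partial x_i=0$
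expresses $x_i^{3k_i-1}$ through monomials of smaller weight. Modulo these
equations, every polynomial therefore reduces to one of degree less than
$3k_i-1$ in each~$x_i$. Hence $g_\eps$ has at most $\prod_i3k_i$ complex
critical points. Let $\Gamma\subseteq\C\times\C^v$ be the Zariski closure of
$\{(\eps,x):\eps\ne0,\ \nabla g_\eps(x)=0\}$. Every point of~$\Gamma$ with
$\eps=0$ lies on a curve in~$\Gamma$ on which $\eps$ is nonconstant. By the
open mapping theorem, each neighbourhood of this point meets the fibre over
every sufficiently small $\eps\neq0$. So the fibre over~$0$ also has at most
$\prod_i3k_i$ points. It is defined over~$\Q$ and contains~$x^*$, and hence
contains all conjugates of~$x^*$.
\end{proof}

We use Hilbert's irreducibility theorem in the following form (see
\cite[Chapter~3]{Serre}): if $P\in\Q[t_1,\dots,t_v,z]$ is irreducible and has
positive degree in~$z$, then the points $t\in\Q^v$ for which $P(t,z)$ is
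irreducible over~$\Q$, of the same degree in~$z$, are dense in~$\R^v$. A zero
of a map $\R^v\to\R^v$ is \emph{nonsingular} if the Jacobian matrix there is
invertible.

\begin{lemma}\label{lem:large}
Let $f=(f_1,\dots,f_v)$ consist of quotients of polynomials in
$\Q[\xi_1,\dots,\xi_v]$, and let $\Omega\subseteq\R^v$ be the set where no
denominator vanishes. Suppose that $\Lambda\ge1$ points of~$\Omega$ are
nonsingular zeros of~$f$, and that $\ell\in\Q[\xi]$ takes distinct values at
them. Then there are $t\in\Q^v\cap f(\Omega)$ and an irreducible polynomial
over~$\Q$, of degree at least~$\Lambda$, that vanishes at $\ell(\xi)$ for
every $\xi\in\Omega$ with $f(\xi)=t$.
\end{lemma}

\begin{proof}
By the inverse function theorem, every $t$ in some open neighbourhood~$O$
of~$0$ has $\Lambda$ preimages in~$\Omega$ with distinct values of~$\ell$. In
particular $f_1,\dots,f_v$ are algebraically independent, so $\ell$ is
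algebraic over $\Q(f)$. Let $P(t,z)$ be an irreducible rational polynomial
with $P(f,\ell)=0$ identically. For every $t\in O$ it has at least $\Lambda$
roots in~$z$, so its degree in~$z$ is at least~$\Lambda$. Now choose
$t\in O$ by Hilbert's irreducibility theorem.
\end{proof}

\section{Main Result}\label{sec:main}

We determine the worst-case degree as a function of both the nonnegative rank
and the ordinary rank. Put
\[
\varphi(r,d)=\frac{(r-d)(r+3d)}{4}=\frac{r^2}{3}-\frac{(r-3d)^2}{12}.
\]

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item Every nonnegative rational matrix~$M$ of rank $d\ge1$ and nonnegative
rank~$r$ satisfies
\[
\deg(M)\le36^{d^2}\,(12r)^{\varphi(r,d)}.
\]
\item Fix $\delta\in(0,1)$. For every sufficiently large~$r$ there is a
nonnegative rational matrix~$M$ of rank $d=\lfloor\delta r\rfloor$ and
nonnegative rank~$r$, with $O(r^3)$ rows and columns, such that
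\[
\deg(M)\ge r^{(1-o(1))\,\varphi(r,d)}.
\]
\end{enumerate}
In particular, $D(r)=r^{(1/3+o(1))r^2}$.
\end{theorem}

By a \emph{quantifier-free description} of a set of real matrices we mean a
Boolean combination of sign conditions on polynomials in the entries, with
rational coefficients. The following corollary of the proof is derived in
Appendix~\ref{app:formula}.

\begin{corollary}\label{cor:formula}
There are constants $c_0,c_1>0$ with the following property. For all
sufficiently large~$r$ and all $n,m\ge c_1r^3$, the set of nonnegative real
$n\times m$ matrices of nonnegative rank at most~$r$ has a quantifier-free
description of degree at most $r^{c_1r^2}$, and has none of degree less than
$r^{c_0r^2}$.
\end{corollary}

\begin{remark}\label{rem:variables}
Suppose that to every rational matrix of nonnegative rank~$r$ we can assign a
nonempty subset of~$\R^v$, described by rational polynomials of degree at
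most~$k$, each point~$x$ of which yields an NMF of inner dimension~$r$ over
$\Q(x)$. The formulation of~\cite{Moitra} is of this kind.
Lemma~\ref{lem:small} gives $D(r)\le(3k)^v$, so
\[
v\ln(3k)\ge(1/3-o(1))\,r^2\ln r .
\]
Thus $v=\Omega(r^2)$ if $k$ is polynomial in~$r$, and $v=\Omega(r^2\log r)$
if $k$ is bounded.
\end{remark}

Part~(1) of Theorem~\ref{thm:main} is proved in Section~\ref{sec:upper}. We
now reduce part~(2) to two propositions.

\subsection{Span Tests}

A \emph{blocked set} is a finite set partitioned into blocks, each of size
$6^s-5^s$ for some integer $s\ge1$. The \emph{cost} of such a block is $6^s$,
and $\cost(\cI)$ is the total cost of the blocks of~$\cI$. A singleton costs
$6$, whereas the cost of a large block is close to its size.

Let $\cI$ and $\cJ$ be blocked sets. A \emph{test} on $\cI\times\cJ$ is a
triple $(I,J,\beta)$, where $I\subseteq\cI$ and $J\subseteq\cJ$ are unions of
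blocks and $\beta\in\Q^{\cI}$ is called the \emph{target}. A matrix
$X\in\F^{\cI\times\cJ}$ \emph{passes} the test if there is a vector~$y$
supported on~$J$, called a \emph{witness}, such that $(Xy)_I=\beta_I$. A
finite family of tests is \emph{solvable over}~$\F$ if a single matrix
over~$\F$ passes all of them. Neither $X$ nor $y$ has to be nonnegative.

In Sections \ref{sec:reduction} and~\ref{sec:tests} we prove the following
propositions.

\begin{proposition}\label{prop:reduction}
Let $\cI_1,\cI_2,\cI_3$ be blocked sets of sizes $n_1,n_2,n_3$. Let
$\cT_1,\cT_2,\cT_3$ be families of tests on $\cI_2\times\cI_1$,
$\cI_3\times\cI_1$, and $\cI_2\times\cI_3$, respectively, each solvable
over~$\R$. Let $\kappa$ be the dimension of the span of the targets
of~$\cT_2$, and put
\[
r_0=6\kappa+\cost(\cI_1)+\cost(\cI_2)+\cost(\cI_3).
\]
Then there is a nonnegative rational matrix $M_0$, with at most
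$2r_0+\sum_i|\cT_i|$ rows and at most as many columns, such that:
\begin{enumerate}
\item $\rkp(M_0)=r_0$ and $n_2\le\rk(M_0)\le r_0-n_1-n_3$;
\item if $\rkp(M_0,\F)=r_0$, then each of $\cT_1,\cT_2,\cT_3$ is solvable
over~$\F$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:tests}
Fix $\rho_1,\rho_2,\rho_3\in(0,1)$. For all sufficiently large~$r$ there are
blocked sets and families of tests that satisfy the hypotheses of
Proposition~\ref{prop:reduction} and the following conditions:
\begin{enumerate}
\item the size and the cost of $\cI_i$ are both $(\rho_i+o(1))r$, we have
$\kappa=o(r)$, and there are $O(r^3)$ tests, with an absolute implied
constant;
\item if all three families are solvable over~$\F$, then
$[\F:\Q]\ge r^{(\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3-o(1))r^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(2)]
Fix a small $\zeta>0$ and apply the two propositions with
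\[
\rho_1=\rho_3=\frac{1-\delta}{2}-\zeta,\qquad\rho_2=\delta-11\zeta .
\]
The matrix $M_0$ has nonnegative rank $r_0=(1-13\zeta+o(1))r$ and rank
$d_0=(\delta-11\zeta+o(1))r$. For large~$r$, both integers
\[
j=(r-d)-(r_0-d_0)=(2\zeta+o(1))r,\qquad j'=d-d_0-5j=(\zeta+o(1))r
\]
are positive. Let $M$ be the direct sum of $M_0$, an identity matrix of
order~$j'$, and $j$ copies of the $6\times6$ matrix $G_1$ from
Section~\ref{sub:masked}, which has rank~$5$ and nonnegative rank~$6$ over
every~$\F$. Then $M$ has rank~$d$, nonnegative rank~$r$, and the same degree
as~$M_0$. As $\zeta\to0$, the sum $\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3$
tends to $(1-\delta)(1+3\delta)/4$, which is the limit of
$\varphi(r,d)/r^2$. It remains to let $\zeta$ tend to~$0$ sufficiently slowly
with~$r$.
\end{proof}

The formula for $D(r)$ follows from part~(1), since $\varphi(r,d)\le r^2/3$,
and from part~(2) with $\delta=1/3$.

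\section{Proof of Theorem~\ref{thm:main} (1)}\label{sec:upper}

\subsection{Parameterization}\label{sub:param}

Fix a rational factorization $M=AB$ of inner dimension~$d$, with no sign
conditions, and a real NMF $M=WH$ of inner dimension~$r$. Let
$V\subseteq\R^r$ be the column space of~$H$ and let $V_0=V\cap\ker W$. Since
$W$ maps $V$ onto the column space of~$M$, we have $\dim V-\dim V_0=d$. Put
$a=\dim V_0$ and $c=r-a-d$.

By Gaussian elimination, after a permutation of the $r$ inner indices there
is a matrix
\[
U=\begin{pmatrix}\Id_a&0&0\\ *&\Id_d&0\\ *&*&\Id_c\end{pmatrix}
\]
whose first $a$ columns span $V_0$ and whose first $a+d$ columns span~$V$.
The first $a$ columns of $WU$ vanish, and so do the last $c$ rows of
$U^{-1}H$. Hence the middle blocks of these two matrices form a factorization
of~$M$ of inner dimension~$d$. Any two such factorizations differ by a change
of basis. It follows that
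\begin{equation}\label{eq:param}
W=\begin{pmatrix}0&AQ'&Z\end{pmatrix}U^{-1},\qquad
H=U\begin{pmatrix}Y\\QB\\0\end{pmatrix},\qquad Q'Q=\Id_d
\end{equation}
for some matrices $Q,Q',Y,Z$. Conversely, \eqref{eq:param} implies $WH=M$ for
every $U$ of the above shape and all $Y$ and~$Z$.

Let $T$ be the set of triples $(U,Q,Q')$ with $Q'Q=\Id_d$ for which some
choice of $Y$ and~$Z$ makes both factors in~\eqref{eq:param} nonnegative. It
is nonempty. Its coordinates are the $2d^2$ entries of $Q$ and~$Q'$ and the
\[
ad+cd+ac\le d(r-d)+(r-d)^2/4=\varphi(r,d)
\]
free entries of~$U$.

\subsection{Eliminating the Linear Unknowns}

The columns of~$Y$ and the rows of~$Z$ can be chosen independently of one
another. Each must solve a system $Sy\ge b$ of $r$ linear inequalities. Here
$S$ consists of columns of $U$ or of $(U^{-1})^\top$, so it has full column
rank. If the system is feasible, its solution set therefore has a vertex,
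which is obtained by inverting a square submatrix of~$S$. By Cramer's rule,
the slacks at a candidate vertex are, up to fixed signs, quotients of minors
of $\begin{pmatrix}S&b\end{pmatrix}$. This has two consequences: feasibility
is determined by the signs of these minors, and a feasible system has a
solution in the field generated by the entries of $U,Q,Q'$.

The entries of $U^{-1}$ have degree at most~$2$ in those of~$U$, and only the
column~$b$ involves $Q$ or~$Q'$. So each minor has degree at most $2r$ in~$U$
and degree at most~$1$ in $(Q,Q')$. Take $k_i=4r$ for the free entries of~$U$,
and $k_i=2$ for the entries of $Q$ and~$Q'$. Then all the minors are light, as
are the entries of $Q'Q-\Id_d$. By Lemma~\ref{lem:small}, the set $T$ has a
point over a real field of degree at most $(12r)^{\varphi(r,d)}6^{2d^2}$. The
matrix $M$ has an NMF of inner dimension~$r$ over this field. This proves
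Theorem~\ref{thm:main}~(1).

\begin{remark}
The example of~\cite{CKMSW} has a minimal NMF that is
\emph{restricted}~\cite{GG}, meaning that $W$ and~$M$ have the same column
space. For such an NMF the argument works with $V=\R^r$, so that $c=0$ and
$U$ has only $d(r-d)\le r^2/4$ free entries. Thus matrices with a restricted
minimal NMF have degree at most $r^{(1/4+o(1))r^2}$. For large~$r$, the worst
case occurs only among matrices that have no such factorization.
\end{remark}

\section{Proof of Proposition~\ref{prop:reduction}}\label{sec:reduction}

\subsection{Masked Factorizations}\label{sub:masked}

A \emph{masked problem} consists of a rational matrix~$B$, a blocked set
$\cI$, and, for each row and each column of~$B$, a union of blocks of~$\cI$
called its \emph{mask}. A \emph{solution over}~$\F$ is a factorization $B=ZY$
over~$\F$, with inner index set~$\cI$, in which each row of~$Z$ and each
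column of~$Y$ is supported on the corresponding mask. There are no sign
conditions.

Let $P$ be the cyclic permutation matrix of order~$6$, and put
\[
C_s=\bigl(\tfrac12(\Id+P)\bigr)^{\otimes s},\qquad G_s=C_s^2 .
\]
These matrices are doubly stochastic and normal. They have order $6^s$ and
rank $5^s$, because $-1$ is a simple eigenvalue of~$P$. The diagonal of $G_s$
is a \emph{fooling set}:
\begin{equation}\label{eq:fool}
(G_s)_{i,i}>0,\qquad (G_s)_{i,j}\,(G_s)_{j,i}=0\quad\text{for } i\ne j.
\end{equation}
For $s=1$ this holds because $\{0,1,2\}$ and $\{0,-1,-2\}$ share only~$0$
modulo~$6$, and the property passes to tensor powers. By~\eqref{eq:fool}, no
term of an NMF of $G_s$ is positive at two diagonal positions.

Consider a masked problem with blocks numbered $\nu=1,\dots,q$, of sizes
$6^{s_\nu}-5^{s_\nu}$. Let $x_\nu$ and $y_\nu$ be the $0/1$ vectors that
indicate the rows and the columns of~$B$, respectively, whose masks contain
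block~$\nu$. For rational $\eta>0$ define
\[
M_\eta=\begin{pmatrix}
G_{s_1}&&&\one y_1^\top\\
&\ddots&&\vdots\\
&&G_{s_q}&\one y_q^\top\\
x_1\one^\top&\cdots&x_q\one^\top&\ \sum_\nu6^{s_\nu}x_\nu y_\nu^\top+\eta B
\end{pmatrix}.
\]

\begin{lemma}\label{lem:masked}
Let $r_0=\cost(\cI)$.
\begin{enumerate}
\item $\rk(M_\eta)=r_0-|\cI|+\rk(B)$.
\item Every NMF of $M_\eta$ has inner dimension at least~$r_0$. If there is
one over~$\F$ of inner dimension~$r_0$, then the masked problem has a
solution over~$\F$.
\item If the masked problem has a real solution, then for all sufficiently
small $\eta>0$ the matrix $M_\eta$ has a real NMF of inner dimension~$r_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For each~$\nu$, subtract $x_\nu\one^\top$ times block row~$\nu$ from the
last block row, and then clear the last block column in the same way. Since
$G_{s_\nu}$ is doubly stochastic, the result is the direct sum of the
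matrices $G_{s_\nu}$ and~$\eta B$. Finally, $\sum_\nu5^{s_\nu}=r_0-|\cI|$.

(2) Each of the first $r_0$ diagonal entries of $M_\eta$ needs a term that is
positive there, and by~\eqref{eq:fool} no term serves two of them. So there
are at least $r_0$ terms. Suppose that there are exactly~$r_0$. Then each term
is positive at exactly one of these entries. Assign it to~$\nu$ if that entry
belongs to $G_{s_\nu}$.

If a term $wh^\top$ is positive at $(i,i)$, then $w$ vanishes wherever
column~$i$ of $M_\eta$ does, and $h$ vanishes wherever row~$i$ does. Hence a
term assigned to~$\nu$ vanishes on the rows and columns through the other
blocks $G_{s_{\nu'}}$. In the bottom right corner it vanishes outside the
support of $x_\nu y_\nu^\top$. After deleting those other rows and columns,
the $6^{s_\nu}$ terms assigned to~$\nu$ therefore add up to
\[
\begin{pmatrix}G_{s_\nu}&\one y_\nu^\top\\
x_\nu\one^\top&6^{s_\nu}x_\nu y_\nu^\top+E_\nu\end{pmatrix},
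\]
where $E_\nu$ has entries in~$\F$ and vanishes outside the support of
$x_\nu y_\nu^\top$. Moreover, $\sum_\nu E_\nu=\eta B$. By the computation
in~(1), the displayed matrix has rank $5^{s_\nu}+\rk(E_\nu)$. So
$\rk(E_\nu)\le6^{s_\nu}-5^{s_\nu}$. Factor $E_\nu/\eta=Z_\nu Y_\nu$ over~$\F$
with this inner dimension, taking zero rows of $Z_\nu$ where $x_\nu$ vanishes
and zero columns of $Y_\nu$ where $y_\nu$ vanishes. Together these factors
solve the masked problem.

(3) Split a real solution by blocks as $B=\sum_\nu Z_\nu Y_\nu$. Fix~$\nu$ and
drop the subscripts. Let the columns of~$\Phi$ be an orthonormal basis of
$\ker C$, a space of dimension $6^s-5^s$. Since $C$ is normal, we also have
$\Phi^\top C=0$. Further, $\one^\top\Phi=\one^\top C\Phi=0$. Hence
\[
\begin{pmatrix}C\\ x\one^\top+\sqrt\eta\,Z\Phi^\top\end{pmatrix}
\begin{pmatrix}C&\ \one y^\top+\sqrt\eta\,\Phi Y\end{pmatrix}
=\begin{pmatrix}G&\one y^\top\\ x\one^\top&6^sxy^\top+\eta ZY\end{pmatrix}.
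\]
The rows of~$Z$ vanish where $x$ does, and the columns of~$Y$ vanish where
$y$ does, so both factors are nonnegative for small~$\eta$. Padding them with
zeros and summing over~$\nu$ gives the required NMF.
\end{proof}

\subsection{Three Matrices in One Factorization}\label{sub:three}

We now turn the data of Proposition~\ref{prop:reduction} into a masked
problem. Let $K$ be a rational $n_3\times\kappa$ matrix whose columns are a
basis of the span of the targets of~$\cT_2$. Let $\cI_0$ consist of $\kappa$
singleton blocks, and let $\cI$ be the disjoint union of
$\cI_0,\cI_1,\cI_2,\cI_3$. Its cost is~$r_0$. We write $[i]$ for the block
that contains~$i$.

Each row and each column of~$B$ carries a \emph{label} in
$\Q^{\cI_0}\times\Q^{\cI_2}$, and each entry of~$B$ is the inner product of
the labels of its row and its column. The rows (R1)--(R3) and the columns
(C1)--(C3) are as follows.
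\[
\begin{array}{llll}
&\text{one for each}&\text{label}&\text{mask}\\ \hline
\text{(R1)}&i\in\cI_2&(0,\e_i)&\cI_1\cup[i]\\
\text{(R2)}&i\in\cI_3&(K^\top\e_i,0)&\cI_1\cup\cI_2\cup[i]\\
\text{(R3)}&(I,J,\beta)\in\cT_3&(0,\beta)&
  \cI_0\cup\cI_1\cup(\cI_2\setminus I)\cup J\\ \hline
\text{(C1)}&(I,J,\beta)\in\cT_1&(0,\beta)&
  J\cup(\cI_2\setminus I)\cup\cI_3\\
\text{(C2)}&(I,J,\beta)\in\cT_2&(b,0),\text{ where }Kb=\beta&
  \cI_0\cup J\cup\cI_2\cup(\cI_3\setminus I)\\
\text{(C3)}&i\in\cI_2&(0,\e_i)&[i]\cup\cI_3
\end{array}
\]
Rows (R1) and columns (C3) meet in an identity matrix, so
$n_2\le\rk(B)\le n_2+\kappa$.

\begin{lemma}\label{lem:three}
This masked problem has a solution over~$\F$ if and only if each of
$\cT_1,\cT_2,\cT_3$ is solvable over~$\F$.
\end{lemma}

\begin{proof}
Suppose that $X_1,X_2,X_3$ pass the three families. To a row with label
$(a_0,a_2)$ and a column with label $(b_0,b_2)$ we assign vectors of the form
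\begin{align*}
z&=\bigl(a_0-K^\top v,\ \ X_1^\top(a_2-X_3v)+X_2^\top v,\ \
   a_2-X_3v,\ \ v\bigr),\\
h&=\bigl(b_0,\ \ y,\ \ b_2-X_1y,\ \ Kb_0+X_3^\top b_2-X_2y\bigr).
\end{align*}
Expanding the inner product gives $z^\top h=a_0^\top b_0+a_2^\top b_2$,
whatever $v$ and~$y$ are. Take $v=0$ in (R1), $v=\e_i$ in (R2), and $y=0$ in
(C3). In (R3), (C1), and (C2), let $v$ or $y$ be a witness over~$\F$ for the
test. Then every vector is supported on its mask.

Conversely, take a solution $B=ZY$ over~$\F$. By the masks, rows (R1) and
(R2) of~$Z$ and the transposed columns (C3) of~$Y$ form matrices
\[
\begin{pmatrix}0&Z_1&D_1&0\end{pmatrix},\qquad
\begin{pmatrix}0&Z_2&Z_2'&D_2\end{pmatrix},\qquad
\begin{pmatrix}0&0&D_3&Z_3\end{pmatrix},
\]
respectively, where $D_1,D_2,D_3$ are block diagonal. In particular, each
$D_j$ preserves the property of vanishing on a given union of blocks.
Multiplying (R1) by (C3) gives $D_1D_3^\top=\Id$, so $D_1$ is invertible.

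Let $h=(h_0,h_1,h_2,h_3)$ be the column (C1) for a test $(I,J,\beta)$. Its
product with (R1) is $Z_1h_1+D_1h_2=\beta$. Here $h_1$ is supported on~$J$,
and $D_1h_2$ vanishes on~$I$. So $Z_1$ passes~$\cT_1$. In the same way, a row
$z$ of kind (R3) satisfies $D_3z_2+Z_3z_3=\beta$, so $Z_3$ passes~$\cT_3$.

Finally, let $h$ be a column (C2). Its products with (R1) and (R2) are
\[
Z_1h_1+D_1h_2=0,\qquad Z_2h_1+Z_2'h_2+D_2h_3=\beta .
\]
Thus $(Z_2-Z_2'D_1^{-1}Z_1)h_1+D_2h_3=\beta$, where $h_1$ is supported on~$J$
and $D_2h_3$ vanishes on~$I$. So $Z_2-Z_2'D_1^{-1}Z_1$ passes~$\cT_2$.
\end{proof}

Proposition~\ref{prop:reduction} follows from Lemmas \ref{lem:masked}
and~\ref{lem:three}, with $M_0=M_\eta$ for a sufficiently small rational
$\eta>0$.

\section{Proof of Proposition~\ref{prop:tests}}\label{sec:tests}

We first construct a system of vanishing minors with many nonsingular
solutions, and then express a perturbation of it by tests. Put
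\[
s=\lceil\ln\ln r\rceil,\qquad p=6^s-5^s,\qquad w=2\lceil\log_2r\rceil,
\qquad u=pw .
\]
Then $6^s=(1+o(1))p$, $\ p+w=o(u)$, and $u=r^{o(1)}$.

\subsection{Tiles}

A \emph{group} is a blocked set that consists of $u$ \emph{main} indices,
divided into $w$ blocks of size~$p$, together with $p$ \emph{selector}
indices and $w$ \emph{digit} indices, all of which are singleton blocks. Let
$E$ be the $u\times p$ matrix obtained by stacking $w$ copies of $\Id_p$, and
let $g=(1,2,4,\dots,2^{w-1})^\top$. For a $u\times u$ matrix~$\xi$ of
unknowns, define the \emph{tile}
\[
T(\xi)=\begin{pmatrix}
\xi&E&\one g^\top\\
E^\top&0&0\\
\one\one^\top&0&\Id_w
\end{pmatrix},
\]
whose rows and columns are each indexed by a group. Since
$\binom{w}{w/2}\ge2^{w/2}\ge r$, we can fix distinct sets $S_1,\dots,S_r$ of
$w/2$ digit indices. The numbers $\theta_\mu=\sum_{k\in S_\mu}g_k$ are then
distinct.

\begin{claim}\label{c:tile}
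For all main indices $i,j$ and all $\mu\le r$, the tile has a square
submatrix of order $h=2p-1+w/2$, whose row set and column set are unions of
blocks containing one main block each, with determinant
$\pm(\xi_{i,j}-\theta_\mu)$.
\end{claim}

\begin{proof}
As rows take the block of~$i$, the digits $S_\mu$, and all selectors except
the one that is nonzero in column~$j$. As columns take the block of~$j$, the
digits $S_\mu$, and all selectors except the one that is nonzero in row~$i$.
In this submatrix each selector row and each selector column has a single
nonzero entry, equal to~$1$. Expanding along them leaves
\[
\pm\begin{vmatrix}\xi_{i,j}&g_{S_\mu}^\top\\ \one&\Id\end{vmatrix}
=\pm(\xi_{i,j}-\theta_\mu).\qedhere
\]
\end{proof}

\subsection{A System with Many Solutions}\label{sub:system}

For $L\le r$ let $\cI(L)$ be the blocked set made of $L$ groups and one more
singleton~$*$. Its indices other than the main ones are called \emph{border}
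indices. We define a matrix $X(\xi)$ with rows $\cI(L)$ and columns
$\cI(L')$. Its submatrix in row group~$l$ and column group~$l'$ is
\[
\eps^{(l-l')^2}\,T(\xi^{l,l'}),
\]
where each tile has its own $u^2$ unknowns. Row~$*$ is a constant vector
$\alpha^\top$, and column~$*$ is a constant vector~$\gamma$, with
$\alpha_*=\gamma_*=0$. The constants $\eps,\alpha,\gamma$ are chosen below.

A \emph{diagonal} $\Delta$ is the set of all positions $(l,l')$ with a given
value of $l-l'$; there are $L+L'-1$ nonempty ones. A \emph{selection} is a
tuple $\sigma=(\Delta,i,j,\mu)$, where $i,j$ are main indices of a group and
$1\le\mu\le|\Delta|$. There are $u^2LL'$ selections, as many as there are
unknowns. In each row group and each column group that $\Delta$ meets, take
the $h$ indices given by Claim~\ref{c:tile} for $i,j,\mu$. This defines a set
$I_\sigma$ of rows and a set $J_\sigma$ of columns. Put
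\[
N_\sigma=X(\xi)_{I_\sigma,J_\sigma},\qquad
N_\sigma^+=\begin{pmatrix}N_\sigma&\gamma_{I_\sigma}\\
\alpha_{J_\sigma}^\top&0\end{pmatrix},\qquad
f_\sigma(\xi)=\frac{\det N_\sigma}{\det N_\sigma^+},
\]
and
\[
\Lambda(L,L')=\prod_\Delta\bigl(|\Delta|!\bigr)^{u^2}.
\]

\begin{claim}\label{c:many}
There are rational $\eps>0$, $\alpha$, and~$\gamma$ such that
$f=(f_\sigma)_\sigma$ has at least $\Lambda(L,L')$ real nonsingular zeros at
which all $N_\sigma^+$ are invertible.
\end{claim}

\begin{proof}
Let $\sigma=(\Delta,i,j,\mu)$, where $\Delta$ is given by $l-l'=k$, and put
$\lambda=|\Delta|$. Consider a term in the permutation expansion of
$\det N_\sigma$. It uses $h$ rows or columns from each relevant group, so the
differences $l-l'$ of its $h\lambda$ factors add up to $h\lambda k$. Its
exponent of~$\eps$ is therefore
\[
\sum(l-l')^2=h\lambda k^2+\sum(l-l'-k)^2 .
\]
This equals $h\lambda k^2$ exactly when all factors come from tiles
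on~$\Delta$. Hence $\eps^{-h\lambda k^2}\det N_\sigma$ is a polynomial in
$\eps$ and~$\xi$, and by Claim~\ref{c:tile} its value at $\eps=0$ is
\begin{equation}\label{eq:limit}
\pm\prod_{(l,l')\in\Delta}\bigl(\xi^{l,l'}_{i,j}-\theta_\mu\bigr).
\end{equation}

For fixed $(\Delta,i,j)$, the $\lambda$ polynomials~\eqref{eq:limit} involve
$\lambda$ unknowns, which occur for no other $(\Delta,i,j)$. They all vanish
whenever these unknowns are a permutation of
$\theta_1,\dots,\theta_\lambda$. At such a point their Jacobian matrix has
exactly one nonzero entry in each row and each column. So at $\eps=0$ the
whole system has $\Lambda(L,L')$ real nonsingular zeros. By the implicit
function theorem, they persist as distinct nonsingular zeros of
$(\det N_\sigma)_\sigma$ for some small rational $\eps>0$, which we now fix.

At each of these points the gradient of $\det N_\sigma$ is nonzero, so the
adjugate $\adj N_\sigma$ is nonzero. Thus
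\[
\det N_\sigma^+=-\alpha_{J_\sigma}^\top(\adj N_\sigma)\,\gamma_{I_\sigma}
\]
is a nonzero polynomial in $(\alpha,\gamma)$. Choose rational $\alpha,\gamma$
at which none of these finitely many polynomials vanishes. Dividing by the
nonzero denominators preserves the nonsingularity of the zeros.
\end{proof}

\subsection{The Tests}\label{sub:thetests}

For a rational vector $t=(t_\sigma)_\sigma$, let $\cT(t)$ consist of the
following tests on $\cI(L)\times\cI(L')$.
\begin{itemize}
\item[(T1)] For each column~$j$, the test $(I,[j],\beta)$. Here $I$ is the
set of border rows if $j$ is main, and the set of all rows otherwise. The
target $\beta$ agrees on~$I$ with column~$j$ of $X(\xi)$, which is constant
there, and is zero elsewhere.
\item[(T2)] For each $\sigma$, the tests
$(I_\sigma\cup\{*\},J_\sigma\cup\{*\},\beta)$. Here $\beta$ ranges over the
unit vectors of the border rows, and over the $pL$ vectors obtained by
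placing a column of~$E$ in the main rows of one group.
\item[(T3)] For each $\sigma$, the test
$(I_\sigma\cup\{*\},\,J_\sigma,\,\e_*-t_\sigma\gamma)$.
\end{itemize}

\begin{claim}\label{c:tests}
The family $\cT(t)$ is solvable over~$\F$ if and only if there is a point
$\xi$ over~$\F$ at which all $N_\sigma^+$ are invertible and $f(\xi)=t$.
\end{claim}

\begin{proof}
Every matrix $X(\xi)$ passes (T1). Conversely, suppose that a matrix $X'$
over~$\F$ passes (T1). For a column block~$J$, with $I$ as in (T1), the
witnesses form a square matrix $R_J$ over~$\F$ such that
$X'_{I,J}R_J=X(\xi)_{I,J}$. The constant matrix on the right has full column
rank: for a main block it contains a nonzero multiple of $\Id_p$ in the
selector rows, and every border column is nonzero. So $R_J$ is invertible.
Multiplying each column block of~$X'$ by $R_J$ produces a matrix $X(\xi)$
with $\xi$ over~$\F$, and does not change the outcome of any test.

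It thus suffices to consider matrices $X(\xi)$. Since $I_\sigma$ contains at
most one main block from each group, the targets in (T2), restricted to
$I_\sigma\cup\{*\}$, include all unit vectors. So (T2) says exactly that each
$N_\sigma^+$ is invertible. The test (T3) says that
$N_\sigma^+\binom{y}{t_\sigma}=\e_*$ for some~$y$. For invertible
$N_\sigma^+$, Cramer's rule shows that this is equivalent to
$t_\sigma=f_\sigma(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Put $L_i=\lfloor\rho_ir/u\rfloor$ and $\cI_i=\cI(L_i)$. This set has
$L_i(p+w)+1=o(r)$ border indices, and its size and cost are both
$(\rho_i+o(1))r$. Carry out the construction of Section~\ref{sub:system}
three times, with disjoint sets of unknowns, for
\[
(L,L')=(L_2,L_1),\quad(L_3,L_1),\quad(L_2,L_3).
\]
By Claim~\ref{c:many}, the combined map has
$\Lambda=\Lambda(L_2,L_1)\,\Lambda(L_3,L_1)\,\Lambda(L_2,L_3)$ real
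nonsingular zeros at which no denominator vanishes. Choose a rational linear
form $\ell$ that separates them, and take~$t$ from Lemma~\ref{lem:large}. The
three parts of~$t$ define families $\cT_1,\cT_2,\cT_3$. By
Claim~\ref{c:tests} they are solvable over~$\R$. If they are solvable
over~$\F$, then $\F$ contains a number $\ell(\xi)$ of degree at
least~$\Lambda$.

Each family has $O(r^2)$ selections and hence $O(r^3)$ tests. Its targets lie
in the span of the border columns of $X(\xi)$ and the targets of (T2). These
are $o(r)$ vectors, so $\kappa=o(r)$.

It remains to estimate~$\Lambda$. The lengths of the $L+L'-1$ diagonals add
up to $LL'$. From $\ln\lambda!\ge\lambda(\ln\lambda-1)$ and the convexity of
$\lambda\ln\lambda$ we obtain
\[
\ln\Lambda(L,L')\ge u^2LL'\Bigl(\ln\frac{LL'}{L+L'}-1\Bigr).
\]
For $(L,L')=(L_i,L_j)$ the right-hand side is
$(\rho_i\rho_j-o(1))\,r^2\ln r$, because $u=r^{o(1)}$. Adding the three
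estimates completes the proof.
\end{proof}

\section{Conclusions}

We have shown that the worst-case degree of the field needed for a minimal
NMF of a rational matrix is $r^{(1/3+o(1))r^2}$. When the rank is a fixed
fraction $\delta\in(0,1)$ of the nonnegative rank, the constant $1/3$ is
replaced by $(1-\delta)(1+3\delta)/4$.

For matrices of bounded rank, our upper bound is $r^{(1/4+o(1))r^2}$. The
ranks of our examples grow with~$r$, and we do not know whether this bound is
attained at any fixed rank. Our examples have polynomially many rows and
columns, but we have not bounded the bit size of their entries.

Finally, our results concern the largest value of $\deg(M)$, not its
computation. Shitov~\cite{ShitovU} related the problem of deciding whether
$\deg(M)=1$ to Hilbert's tenth problem over~$\Q$, for which a negative
solution has recently been announced~\cite{BB,OpenAI}. Our proofs do not use
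these results.

\appendix

\section{Proof of Corollary~\ref{cor:formula}}\label{app:formula}

\subsection*{Upper bound}

Split into cases according to the rank $d\le r$ of~$M$ and the position of an
invertible $d\times d$ submatrix. Each case is described by minors of order
at most $r+1$. Within a case, write $M=AB$, where $B$ consists of $d$ rows
of~$M$ and the entries of~$A$ are quotients of $d\times d$ minors.

The parameterization in Section~\ref{sec:upper} uses neither the rationality
of~$M$ nor the minimality of the NMF. It expresses $\rkp(M)\le r$ as a
disjunction, over $a\le r-d$, of existential formulas with $O(r^2)$
quantified variables. After clearing denominators, their polynomials have
degree $O(r)$. Eliminating a single block of $v$ quantified variables from
polynomials of degree at most~$k$, where $k\ge2$, produces polynomials of
degree $k^{O(v)}$, regardless of the number of polynomials and of free
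variables~\cite[Theorem~14.16]{BPR}. This gives degree $r^{O(r^2)}$.

\subsection*{Lower bound}

Take the matrix $X(\xi)$ of Section~\ref{sub:system} with
$L=L'=\lfloor r/(30u)\rfloor$. It has order $n_0=(1/30+o(1))r$, and
Claim~\ref{c:many} provides $\Lambda=r^{\Omega(r^2)}$ zeros of~$f$. These
give distinct matrices $X(\xi)$, so there are rational vectors $a,b$ such
that $\ell(\xi)=a^\top X(\xi)\,b$ separates them. Take~$t$ from
Lemma~\ref{lem:large}, and put
\[
\widetilde X(\xi)=\begin{pmatrix}X(\xi)&-\Id\\ \Id&0\\0&a^\top\end{pmatrix},
\]
where the new rows and columns are singleton border blocks.

Consider the tests (T1) for $\widetilde X$, the tests (T2) and (T3) with
their targets extended by zeros, and one further test that uses all rows and
columns and has target $(0,b,\tau)$. Here $\tau$ is a real parameter. The
matrix $\widetilde X(\xi)$ passes the last test exactly when
$\ell(\xi)=\tau$. By the proof of Claim~\ref{c:tests} and by
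Lemma~\ref{lem:large}, the values of~$\tau$ for which this family is solvable
over~$\R$ form a nonempty finite set $\Theta$ of algebraic numbers of degree
at least~$\Lambda$. Fix $\tau^*\in\Theta$.

Apply the construction of Section~\ref{sec:reduction} with this family as
$\cT_1$, and with $\cI_3$, $\cT_2$, and $\cT_3$ empty. For $\F=\R$, the
proofs of Lemmas \ref{lem:masked} and~\ref{lem:three} apply to real targets
without change. We have $r_0\le6(4n_0+1)\le r$. Choose a rational~$\eta$ that
is small enough for $\tau=\tau^*$. Take the direct sum of $M_\eta$ with
$\Id_{r-r_0}$, which has $O(r^3)$ rows and columns, and pad it with zeros to
size $n\times m$. The resulting matrix $M(\tau)$ is an affine function
of~$\tau$ with rational coefficients. It has an NMF of inner dimension at
most~$r$ when $\tau=\tau^*$, and has none when $\tau\notin\Theta$.

Substitute $M(\tau)$ into any quantifier-free description. The truth value is
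not constant near~$\tau^*$. So some polynomial of the description becomes a
nonzero element of $\Q[\tau]$ that vanishes at~$\tau^*$, and its degree is at
least~$\Lambda$. \qed

\end{document}
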